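# A Short Proof that Softmax Weights Align with the Class-Wise Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik and Tamaazousti (2022) state that, for near-optimal Gaussian representations of large dimension and vanishing label smoothing, the Softmax weights are proportional to the centred class-wise means up to a bounded remainder. We give a short proof, based on two applications of Jensen's inequality and a sign argument. It allows class-dependent covariances, recovers both published error rates, and gives the scaling factor in closed form. The published statement leaves open how fast the smoothing vanishes. We show that our proof covers exactly the speeds at which the statement is true in general. In particular, the statement fails for one-hot labels.

## Introduction

The last-layer weights of a trained classifier often point towards the centred class-wise means of its representations. This is one aspect of neural collapse (Papyan, Han, and Donoho 2020). It has been explained in models where the representations are free variables, so that each class shrinks to a point (E and Wojtowytsch 2020; Pearce, Brintrup, and Zhu 2021), including under label smoothing (Guo et al. 2024). Beck, Bar Sinai, and Levi (2026) study label smoothing as a convex penalty on the logits.

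In transfer learning the representations are given and remain noisy. Seddik and Tamaazousti (2022), hereafter ST, model them by a Gaussian mixture in dimension $p$, with nearly orthogonal means and variances of order $p^{-\nu}$. Their main result (ST, Proposition 3 and Corollary 2) concerns large $p$ and a smoothing parameter $\varepsilon\to0$. It says that each weight vector lies within $\mathcal O(1)$ of a multiple of the centred mean, and that their cosine similarity is $1-\mathcal O(p^{-\nu})$.

Their route passes through an implicit equation for the weights, which involves a matrix inverse and Softmax expectations that depend on the unknown weights. Its last step is in a supplement that we could not consult, and we know of no other proof.

Our **(1)** first contribution is a proof that solves no implicit equation and computes no Softmax expectation (see section *Main Results*). Along the means, we compare the loss of the optimal weights with that of one trial matrix. Orthogonally to the means, we use the positivity of the Softmax probabilities. Both Jensen bounds are known: the lower one appears in E and Wojtowytsch (2020), and the upper one in van der Maaten et al. (2014) and Wang et al. (2019). Our observation is that together they locate the weights, because a common factor of order $\varepsilon$ cancels.

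Our **(2)** second contribution settles two points that ST leave unspecified (see section *Limits of the Result*).

- The result holds for all admissible mixtures if and only if $\log(1/\varepsilon)=\mathcal O(p^{\nu/2})$. This includes letting $p\to\infty$ before $\varepsilon\to0$, and every polynomial decay of $\varepsilon$.
- The parameter $\kappa>0$ in their scaling factor must depend on $p$, and in general on the class.

Thus, if it is read with $\varepsilon\to0$ first or with a constant $\kappa$, the published statement is false, and we do not claim it. The counterexamples play no part in the main proof.

**Notation:** We write $[k]=\{1,\dots,k\}$, $\delta_{j\ell}$ for the Kronecker symbol, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean and operator norms. The cosine of the angle between two vectors is $\mathrm{Cos}(u,v)$. For positive quantities, $a\asymp b$ means $a=\mathcal O(b)$ and $b=\mathcal O(a)$. Our exponent $\nu$ is the $\epsilon$ of ST.

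## Settings

The number of classes $k\ge2$ is fixed.

**Assumption 1** (Gaussian mixture). *In class $j$, the representation $x\in\mathbb R^p$ has law $\mathcal N(m_j,C_j)$ with $C_j$ positive definite. Expectation under this law is denoted by $\mathbb E_j$.*

For $0\le\varepsilon<1/2$, the label of class $j$ is the probability vector $y_j$ with entries
$$y_{j\ell}=\frac{|\delta_{j\ell}-\varepsilon|}{1+(k-2)\varepsilon}.$$
ST reweight the classes so that they count equally. The expected cross-entropy of $W=[w_1,\dots,w_k]$ is then
$$\mathcal L(W)=\frac1k\sum_{j}\mathbb E_j F_j(W^\top x),\qquad F_j(z)=\log\sum_\ell e^{z_\ell}-y_j^\top z .$$
Their result concerns the zeros of $\nabla\mathcal L$, which are the minimizers of $\mathcal L$ by convexity. Adding one vector to all the $w_\ell$ does not change the loss, so we normalize by $\sum_\ell w_\ell=0$.

On this subspace $\mathcal L$ is strictly convex, since $F_j$ is strictly convex in all directions except $\mathbf 1$. It is also coercive. Indeed, $k\mathcal L(W)\ge y_{11}\mathbb E_1\max_\ell(w_\ell-w_1)^\top x$, and the right side is continuous, positively homogeneous, and positive for $W\ne0$. So there is a unique minimizer $\bar W=[\bar w_1,\dots,\bar w_k]$. With $q(x)=\mathrm{softmax}(\bar W^\top x)$, it satisfies
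$$\sum_j\mathbb E_j\big[(q_\ell(x)-y_{j\ell})\,x\big]=0\qquad(\ell\in[k]).\tag{1}$$
The centred means are $\bar m_\ell=m_\ell-\frac1k\sum_jm_j$, and $\bar M=[\bar m_1,\dots,\bar m_k]$.

## Main Results

### Preliminaries

Let $x\sim\mathcal N(m,C)$, and let $f$ be smooth and bounded with bounded gradient. Integration by parts against the Gaussian density gives Stein's identity (Stein 1981),
$$\mathbb E[f(x)(x-m)]=C\,\mathbb E\nabla f(x).\tag{2}$$
We also use the elementary bound
$$\phi(z):=e^z-1-z\ \ge\ \tfrac13\min(z^2,|z|).\tag{3}$$
For $z\ge-1$ it follows from $\phi(z)\ge z^2/2+z^3/6$. For $z\le-1$, convexity gives $\phi(z)\ge|z|\phi(-1)=|z|/e$.

### The Weights under a Gaussian Mixture

Nearly isotropic noise keeps the weights close to the span of the means. The proof is the familiar argument of summing a balance equation across a cut, as for electrical networks.

**Proposition 1** (Component orthogonal to the means). *Under Assumption 1, suppose that $\|C_j-c_jI\|\le\eta c_j$ for some numbers $c_j>0$, and let $R=\max_\ell\|\bar w_\ell\|$. Then $|u^\top\bar w_\ell|\le2k\eta R$ for every $\ell$ and every unit vector $u$ orthogonal to all the means.*

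*Proof.* Number the classes so that $u^\top\bar w_1\ge\dots\ge u^\top\bar w_k$, and fix $i<k$. The function $f=q_1+\dots+q_i$ has gradient $\sum_{\ell\le i<r}q_\ell q_r(\bar w_\ell-\bar w_r)$. Sum (1) over $\ell\le i$ and take the inner product with $u$. Since $u^\top m_j=0$, identity (2) gives
$$0=\sum_j\mathbb E_j[f(x)\,u^\top x]=\sum_j\sum_{\ell\le i<r}\mathbb E_j[q_\ell q_r]\;u^\top C_j(\bar w_\ell-\bar w_r).$$
The expectations on the right are positive, so $u^\top C_j(\bar w_\ell-\bar w_r)\le0$ for some $j$ and some $\ell\le i<r$. For these indices,
$$u^\top(\bar w_i-\bar w_{i+1})\le u^\top(\bar w_\ell-\bar w_r)\le u^\top(I-C_j/c_j)(\bar w_\ell-\bar w_r)\le2\eta R.$$
The $k$ numbers $u^\top\bar w_\ell$ therefore have consecutive gaps at most $2\eta R$. They sum to zero, which proves the claim. □

### The Weights for Near-Optimal Representations

**Assumption 2** (Near-optimal representations, after ST). *For some $\nu>0$, as $p\to\infty$:*

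- *(A1) $\|m_j\|^2=\mu_1\asymp1$, and $m_j^\top m_\ell=\mu_2=\mathcal O(p^{-\nu})$ for $j\ne\ell$.*
- *(A2) $C_j=\sigma_{1,j}^2I+\sigma_{2,j}^2(\mathbf 1\mathbf 1^\top-I)$, with $\sigma_{1,j}^2\asymp p^{-\nu}$ and $\sigma_{2,j}^2=\mathcal O(p^{-1-3\nu})$.*

ST write $\mathcal O$ for $\mu_1$ and $\sigma_{1,j}^2$ as well. We read these two as exact orders, as their discussion does. Upper bounds alone would allow zero means or rank-one covariances.

For $0<\varepsilon<1/2$, and $p$ large enough that $\mu_1>\mu_2$, set
$$\mu=\mu_1-\mu_2\asymp1,\qquad\sigma^2=\max_j\|C_j\|\asymp p^{-\nu},\qquad\tau=\frac1\mu\log\frac{1-\varepsilon}{\varepsilon}.$$
By (A1), $\bar m_\ell^\top m_j=\mu(\delta_{j\ell}-1/k)$. Hence $\tau\bar M$ reproduces the labels exactly at the means:
$$y_j=\mathrm{softmax}(\tau\bar M^\top m_j).\tag{4}$$
We bound the errors $e_\ell=\bar w_\ell-\tau\bar m_\ell$, which sum to zero.

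**Proposition 2** (Component along the means). *Under Assumptions 1 and 2, suppose that $4\sigma^2\tau\le1$, and let $\Delta=12k^2\mu\sigma^2\tau^2$. Then $|m_j^\top e_\ell|\le2(\sqrt\Delta+\Delta)$ for all $j,\ell$.*

*Proof.* Let $b>0$ be the common value of $y_{j\ell}$ for $\ell\ne j$, which is the smallest entry of $y_j$. By (4), every $y_j$ has entropy
$$H=\log\big(1+(k-1)e^{-\mu\tau}\big)+(k-1)b\mu\tau.$$

*Upper bound.* Take the trial matrix $t\bar M$ with $t=\tau+4\sigma^2\tau^2\le2\tau$. In class $j$, for $\ell\ne j$, the logit difference $\xi_\ell=t(m_\ell-m_j)^\top x$ is Gaussian with mean $-\mu t$ and variance at most $2\mu\sigma^2t^2$. Thus $\mathbb E_je^{\xi_\ell}\le e^{-\mu(t-\sigma^2t^2)}\le e^{-\mu\tau}$. Jensen's inequality for the logarithm gives
$$\mathbb E_jF_j(t\bar M^\top x)=\mathbb E_j\log\Big(1+\sum_{\ell\ne j}e^{\xi_\ell}\Big)+(k-1)b\mu t\ \le\ H+4kb\mu\sigma^2\tau^2 .$$

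*Lower bound.* Let $z_{j\ell}=\log(q_\ell(m_j)/y_{j\ell})$, so that $\sum_\ell y_{j\ell}(e^{z_{j\ell}}-1)=0$. Jensen's inequality for $F_j$ gives
$$\mathbb E_jF_j(\bar W^\top x)\ \ge\ F_j(\bar W^\top m_j)=H+\sum_\ell y_{j\ell}\,\phi(z_{j\ell})\ \ge\ H+b\sum_\ell\phi(z_{j\ell}).$$

*Comparison.* Sum both bounds over $j$ and use $\mathcal L(\bar W)\le\mathcal L(t\bar M)$. Both $H$ and $b$ cancel, leaving $\sum_{j,\ell}\phi(z_{j\ell})\le\Delta/3$. By (3), $|z_{j\ell}|\le\sqrt\Delta+\Delta$. By (4), $z_{j\ell}-m_j^\top e_\ell$ does not depend on $\ell$. Since $\sum_\ell e_\ell=0$, we get $m_j^\top e_\ell=z_{j\ell}-\frac1k\sum_rz_{jr}$, and the claim follows. □

**Proposition 3** (Explicit form of the weights). *Under Assumptions 1 and 2, for large $p$ and uniformly over all $0<\varepsilon<1/2$ with $4\sigma^2\tau\le1$,*
$$\|\bar w_\ell-\tau\bar m_\ell\|=\mathcal O(\sigma\tau+\sigma^2\tau^2).$$

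*Proof.* The Gram matrix of the means has eigenvalues $\mu$ and $\mu+k\mu_2$, both bounded away from zero. By Proposition 2, the projection of $e_\ell$ on the span of the means therefore has norm $\mathcal O(\sigma\tau+\sigma^2\tau^2)$.

The orthogonal component of $e_\ell$ is that of $\bar w_\ell$. Since $\|\mathbf 1\mathbf 1^\top-I\|\le p$, Proposition 1 applies with $c_j=\sigma_{1,j}^2$ and $\eta=\mathcal O(p^{-2\nu})$. Put $E=\max_\ell\|e_\ell\|$. As $\|\bar m_\ell\|^2=\mu(1-1/k)$, we have $R\le\tau\sqrt\mu+E$, so
$$E\le\mathcal O(\sigma\tau+\sigma^2\tau^2)+2k\eta(\tau\sqrt\mu+E).$$
For large $p$ we have $\eta\le\sigma$ and $2k\eta\le1/2$, which gives the result. □

It remains to express this in the notation of ST. Define
$$\gamma_\ell=\Big(\sum_j\sigma_{1,j}^2\,\mathbb E_j[q_\ell(1-q_\ell)]\Big)^{-1},\qquad\varrho_\ell(\kappa)=\frac{\gamma_\ell\,k\,e^{-\kappa\mu_1}}{1+(k-1)e^{-\kappa\mu_1}}.$$
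Here $q_\ell(1-q_\ell)$ is their $-f'_{\ell,i}$, taken with the sign that their lower bound on $\gamma_\ell$ requires.

**Corollary 1** (Proposition 3 and Corollary 2 of ST). *Under Assumptions 1 and 2, let $\varepsilon=\varepsilon(p)\in(0,1/2)$ satisfy $\log(1/\varepsilon)=\mathcal O(p^{\nu/2})$. Then $\gamma_\ell\ge4/(k\max_j\sigma_{1,j}^2)$. For large $p$, the number $\kappa_\ell=\mu_1^{-1}\log(k\gamma_\ell/\tau-k+1)$ is positive, and*
$$\Big\|\bar w_\ell-\varrho_\ell(\kappa_\ell)\Big(m_\ell-\frac1k\sum_jm_j\Big)\Big\|=\mathcal O(1),\tag{5}$$
$$\mathrm{Cos}\big(\varrho_\ell(\kappa_\ell)^{-1}\bar w_\ell,\ \bar m_\ell\big)=1-\mathcal O(p^{-\nu}).\tag{6}$$

*Proof.* The bound on $\gamma_\ell$ follows from $q_\ell(1-q_\ell)\le1/4$. By hypothesis $\sigma\tau=\mathcal O(1)$, so for large $p$ we have $4\sigma^2\tau\le1$ and $\tau<\gamma_\ell$. Hence $\kappa_\ell>0$, and substitution gives $\varrho_\ell(\kappa_\ell)=\tau$.

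Proposition 3 gives $\|e_\ell\|=\mathcal O(\sigma\tau)=\mathcal O(1)$, which is (5). Dividing by $\tau$ gives $\|\bar w_\ell/\tau-\bar m_\ell\|=\mathcal O(\sigma)$. Since $\|\bar m_\ell\|\asymp1$, the angle between the two vectors is $\mathcal O(\sigma)$, and its cosine is $1-\mathcal O(\sigma^2)$. □

This completes the proof of the main result.

## Limits of the Result

### The Range of the Smoothing Parameter

The condition on $\varepsilon$ in Corollary 1 cannot be weakened. Let $k=2$ and $s=p^{-\nu/2}$. Take orthonormal means $m_1,m_2$ and covariances $C_1=s^2I$, $C_2=4s^2I$. This mixture satisfies Assumptions 1 and 2. We now allow $\varepsilon=0$, in which case $\tau=\infty$.

**Proposition 4** (Failure under weaker smoothing). *For this mixture, suppose that $s\tau\to\infty$ along a sequence of dimensions. Let $T=\min(\tau,s^{-2})$, and let $\theta$ be the angle between $\bar w_1$ and $\bar m_1$. There is $c>0$ such that, for large $p$ in the sequence,*
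$$\|\bar w_1\|\ge cT,\qquad\sin\theta\ge cs^2T.$$

*Proof.* Put $d=\bar w_1-\bar w_2=2\bar w_1$, $r=\|d\|$, $A_1=\mathbb E_1q_2$ and $A_2=\mathbb E_2q_1$. Equations (1) and (2) give
$$hd=(A_1-\varepsilon)m_1-(A_2-\varepsilon)m_2,\qquad h=s^2\mathbb E_1[q_1q_2]+4s^2\mathbb E_2[q_1q_2].$$
Thus $d=a_1m_1-a_2m_2$, where
$$A_j=\varepsilon+ha_j,\qquad0<h\le4s^2(A_1+A_2).\tag{7}$$
Let $g(z)=1/(1+e^{-z})$, $v=sr$ and $Z\sim\mathcal N(0,1)$. Then $A_j=\mathbb E\,g(jvZ-a_j)$. If $a_j\le0$, then $A_j\ge1/2>\varepsilon$, contrary to (7). So $0<a_j\le r$.

*The norm.* By (7), $A_1+A_2\le2\varepsilon+8s^2r(A_1+A_2)$. If $16s^2r\le1$, it follows that
$$\tfrac14e^{-r}\le\tfrac12g(-r)\le A_1\le4\varepsilon\le4e^{-\tau}.$$
Hence $r\ge\min(s^{-2}/16,\ \tau-\log16)$, which proves the first bound.

*The angle.* We have $\sin\theta=|a_2-a_1|/(\sqrt2\,r)$. Suppose that $\sin\theta=o(s^2T)$ along a subsequence. Then $a_1\sim a_2\sim r/\sqrt2$, so (7) gives $A_2/A_1\to1$.

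Set $\delta=(a_2-a_1)/v$ and $G(z)=g(vz-a_1)$, so that
$$A_1=\mathbb E\,G(Z),\qquad A_2=\mathbb E\,G(2Z-\delta).$$
Let $z_0=|\delta|+3$. Since $|\delta|=\sqrt2\sin\theta/s$ and $sT\to\infty$, we have $z_0=o(sT)$. The first bound then gives $z_0=o(v)$. Also $vz_0=o(r)$ because $s^2T\le1$, so eventually $2vz_0\le a_1$. Using that $G$ is increasing and that $e^z/2\le g(z)\le e^z$ for $z\le0$, we obtain
$$\mathbb E[G(Z);Z<z_0]\le G(z_0)\le2e^{-vz_0}G(2z_0)\le\frac{2e^{-vz_0}A_1}{\mathbb P(Z>2z_0)}=o(A_1).$$
The last step uses $\mathbb P(Z>2z_0)\ge e^{-3z_0^2}$, valid for $z_0\ge3$.

For $z\ge z_0$ we have $|z+\delta|\le2z-3$. The ratio of the density of $2Z-\delta$ to that of $Z$ at such a point is therefore
$$\tfrac12\exp\Big(\frac{z^2}2-\frac{(z+\delta)^2}8\Big)\ge\tfrac12e^{(12z-9)/8}>2.$$
So $A_2\ge2\,\mathbb E[G(Z);Z\ge z_0]=(2-o(1))A_1$, which contradicts $A_2/A_1\to1$. □

If $\log(1/\varepsilon)$ is not $\mathcal O(p^{\nu/2})$, Proposition 4 applies along a subsequence, on which $sT\to\infty$. The distance from $\bar w_1$ to the line $\mathbb R\bar m_1$ is then at least $c^2(sT)^2$, so (5) fails for every scaling factor. Moreover, $1-\cos\theta\ge\frac12c^2(sT)^2p^{-\nu}$, so (6) fails too. For $0\le\varepsilon\le e^{-p^\nu}$, the cosine does not even tend to $1$.

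**Remark 1** (Equal variances). The failure comes from the unequal variances. If all $C_j=\sigma^2I$, then by (A1) the class posterior of the balanced mixture is $\mathrm{softmax}(\bar M^\top x/\sigma^2)$. The posterior minimizes the one-hot cross-entropy, so $\bar w_\ell=\bar m_\ell/\sigma^2$ exactly when $\varepsilon=0$. This is classical linear discriminant analysis.

### The Parameter in the Scaling Factor

**Remark 2** (Dependence on the dimension). In the range of Corollary 1, $\|\bar w_\ell\|=\mathcal O(p^{\nu/2})$. For bounded $\kappa$, the factor $\varrho_\ell(\kappa)$ is at least of order $p^\nu$. Hence (5) cannot hold with a constant $\kappa$.

**Remark 3** (Dependence on the class). For fixed $\varepsilon$, the single value $\kappa=\max_\ell\kappa_\ell$ works in (5) and (6), because $0<\varrho_\ell(\kappa)\le\tau=\mathcal O(1)$.

Suppose instead that $\tau\to\infty$ and $\sigma\tau\to0$. By Proposition 3, in class $j$ and for $\ell\ne j$, the Gaussian variable $\log(q_\ell/q_j)+\mu\tau$ has mean and variance tending to zero. Its exponential tends to $1$ in $L^1$. So $e^{\mu\tau}\mathbb E_j[q_\ell(1-q_\ell)]$ tends to $1$ for $\ell\ne j$ and to $k-1$ for $\ell=j$, and
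$$\gamma_\ell^{-1}\sim e^{-\mu\tau}\Big((k-2)\sigma_{1,\ell}^2+\sum_j\sigma_{1,j}^2\Big).$$
But (5) forces every scaling factor to be asymptotic to $\tau$. If $k\ge3$ and two of the variances have a fixed ratio other than $1$, no common $\kappa$ achieves this.

## Conclusion

The alignment of the Softmax weights with the centred class-wise means follows from one comparison of losses and one sign argument. The proof gives the rates of ST whenever $\log(1/\varepsilon)=\mathcal O(p^{\nu/2})$, and those rates fail in general outside this range. It also replaces their implicit scaling factor by $\tau=(\mu_1-\mu_2)^{-1}\log\frac{1-\varepsilon}{\varepsilon}$. Within this model, the initialization by centred means that ST propose for transfer learning can therefore be scaled without any training.

## References

Beck, A.; Bar Sinai, Y.; and Levi, N. 2026. The implicit bias of logit regularization. arXiv:2602.12039.

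E, W.; and Wojtowytsch, S. 2020. On the emergence of simplex symmetry in the final and penultimate layers of neural network classifiers. arXiv:2012.05420.

Guo, L.; et al. 2024. Cross entropy versus label smoothing: A neural collapse perspective. arXiv:2402.03979.

Papyan, V.; Han, X. Y.; and Donoho, D. L. 2020. Prevalence of neural collapse during the terminal phase of deep learning training. arXiv:2008.08186.

Pearce, T.; Brintrup, A.; and Zhu, J. 2021. Understanding softmax confidence and uncertainty. arXiv:2106.04972.

Seddik, M. E. A.; and Tamaazousti, M. 2022. Neural networks classify through the class-wise means of their representations. In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 36. doi:10.1609/aaai.v36i8.20794.

Stein, C. M. 1981. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9(6): 1135–1151.

van der Maaten, L.; Chen, M.; Tyree, S.; and Weinberger, K. 2014. Marginalizing corrupted features. arXiv:1402.7001.

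Wang, Y.; Pan, X.; Song, S.; Zhang, H.; Wu, C.; and Huang, G. 2019. Implicit semantic data augmentation for deep networks. arXiv:1909.12220.
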